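# Learning in Observable POMDPs Requires Large Policies, Even When a Memoryless Policy Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golowich, Moitra and Rohatgi gave a quasipolynomial-time algorithm for learning in observable POMDPs. It returns a lookup table of quasipolynomial size. We show that an output this large is unavoidable, even when a memoryless policy is exactly optimal. For finite-state controllers we find a sharp threshold of $n^{\Theta(\log n)}$ states. Above it learning takes quasipolynomial time, and below it learning is NP-hard. For policies given by arbitrary circuits we prove quasipolynomial size lower bounds under cryptographic assumptions. Our main tool is a protocol that a memoryless prover can pass, but in which each lie adds entropy to the prover's messages that it cannot remove.

## 1 Introduction

In a partially observable Markov decision process (POMDP), the best action can depend on everything the agent has seen. A good policy can therefore be expensive to find, to store and to run. Golowich, Moitra and Rohatgi [GMR22b] showed how to learn one without any oracle under the following assumption.

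**Assumption 1.1** ([EKM07, GMR22a]). Every observation matrix $\mathbb O_h$ is *$\gamma$-observable*: $\|\mathbb O_h(\mu-\mu')\|_1\ge\gamma\|\mu-\mu'\|_1$ for all distributions $\mu,\mu'$ on states.

Let $n=SAOH$ be the product of the numbers of states, actions, observations and steps. For constant $\gamma$ and constant accuracy, their algorithm BaSeCAMP takes time $n^{O(\log n)}$. This is optimal under the Exponential Time Hypothesis (ETH) [GMR22a].

The same cost reappears at deployment. The output of BaSeCAMP is a table indexed by the last $O(\log n)$ actions and observations. The agent thus needs $O(\log^2n)$ bits of working memory and a table with $n^{O(\log n)}$ entries. This is so even if the current observation alone determines an optimal action. *When a tiny optimal policy exists, can the learner be improved to return a moderately small one?*

The NP-hardness of optimizing over memoryless policies [Lit94] does not answer this question. The learner may return a policy much larger than the optimal one, and BaSeCAMP shows that enough extra room removes the hardness. The question is how much room is enough.

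**Overview of results.** We show that quasipolynomial room is necessary, even for a sensor that reveals the entire state 99% of the time.

| An optimal policy is | The learner returns | Required size | Assumptions |
|---|---|---|---|
| memoryless | a finite-state controller | $n^{\Theta(\log n)}$ states, with a sharp constant | hardness of SAT |
| memoryless | any circuit | $n^{(\log n)^{\Omega(1)}}$ gates | also keyless hashing |
| a polynomial-size circuit | any circuit | $n^{(\log n)^{1-o(1)}}$ gates | also collision resistance |

The bounds apply to every quasipolynomial-time learner, even one that is given the model. On these instances a small optimal policy exists, and a near-optimal policy can be learned, but a small near-optimal policy cannot.

The second row is the most difficult. A circuit can read the whole history, so arguments that count memory states say nothing about it. Cryptographic protocols do constrain circuits, but their honest provers remember a key or a challenge, and ours must remember nothing. We resolve this by repeatedly changing short, public keys. An honest prover's messages depend only on the keys currently displayed. A cheating prover's messages must accumulate information about keys that have already been discarded.

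## 2 Preliminaries

Logarithms are in base 2. A rational constant $\gamma\in(0,1)$ is fixed throughout. We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information.

### 2.1 POMDPs with lossy sensors

We use the model of [GMR22b]. The horizon is $H$. The state, action and observation sets $\mathcal S,\mathcal A,\mathcal O$ have sizes $S,A,O$. Transitions, observations and rewards may depend on the step $h$. The first observation is $o_2$, and the reward at step $h$ is a function of $o_h$.

A POMDP is *lossy* if its total reward lies in $[0,1]$ and its sensor has the following form. We have $\mathcal O=\mathcal S\sqcup\mathcal O_0$. In state $s$ at step $h$, the sensor outputs $s$ with probability $\gamma$, which we call a *reveal*. Otherwise it outputs a symbol $g_h(s)\in\mathcal O_0$. The rows of $\mathbb O_h$ indexed by $\mathcal S$ form the matrix $\gamma I$, so lossy POMDPs satisfy Assumption 1.1.

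### 2.2 Controllers and circuits

A *controller with $Z$ states* consists of an initial state and arbitrary maps $[Z]\times\mathcal O\to[Z]\times\mathcal A$, one for each step. It is *memoryless* if $Z=1$. A *circuit policy* is a Boolean circuit that maps the step number and the whole history to an action.

Both kinds of policy may use free random bits. Fixing those bits to their best values cannot decrease the expected reward, so our upper bounds on value need only treat deterministic policies. For constant accuracy, the output of BaSeCAMP is both a controller and a circuit policy of size $n^{O(\log n)}$.

A lossy POMDP is *reactive* if some memoryless policy has value $1$. A learner *succeeds* on an instance if, with probability at least $2/3$, it returns a policy of value at least $1/100$. A returned controller is specified by tables or by circuits.

### 2.3 Hardness assumptions

By the PCP theorem [ALMSS98], there is a constant $\theta>0$ for which the following problem, *Gap-3SAT*, is NP-hard. The input is a 3-CNF formula with $m$ variables and at most $m$ clauses. A *yes-instance* is satisfiable. In a *no-instance*, every assignment violates at least a $\theta$ fraction of the clauses. We always take $m$ sufficiently large.

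**Assumption 2.1.** For some $\epsilon\in(0,1)$, Gap-3SAT has no randomized algorithm with running time $O(2^{m^\epsilon})$.

This follows from randomized ETH. Each circuit lower bound also uses one of the next two assumptions. The hash circuits in both are constructible in polynomial time.

**Assumption 2.2** (Keyless multi-collision resistance). There are a constant $C_0\ge 1$ and circuits $F_\kappa:\{0,1\}^{2\kappa}\to\{0,1\}^\kappa$ of size $O(\kappa^{3/2})$ with the following property for all large $\kappa$ and all $\zeta\ge\kappa$. No randomized program of length $\zeta$ and running time $2^{\kappa^{0.9}}$ outputs, with probability at least $1/2$, a set of $\zeta^{C_0}$ inputs with a common image.

This is a subexponential, small-circuit form of the assumption of Bitansky, Kalai and Paneth [BKP18]. A program may have collisions written into it, but it should not find many more than it can store.

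**Assumption 2.3** (Collision resistance). There is a family $f_e:\{0,1\}^{2\kappa}\to\{0,1\}^\kappa$, keyed by a uniform string $e$, such that $(e,x)\mapsto f_e(x)$ has circuit size $\kappa^{1+o(1)}$. For all large $\kappa$, any circuit that finds a collision from $e$ with probability at least $1/2$ has size at least $2^{\kappa^{1-o(1)}}$.

Hash functions based on ideal lattices [LM06] are candidates for Assumption 2.3.

## 3 Main results: the learned policy must have quasipolynomial size

Define
$$L^\star=\frac{\log H}{\log(1/(1-\gamma))}.$$
This is the typical length of the longest run of steps without a reveal.

**Theorem 3.1** (A sharp threshold for memory). *Fix $\alpha,\delta\in(0,1)$.*

*(a) There are a constant $C$ and a learner with running time $n^{O(\log n)}$ that, on every lossy POMDP, returns with probability at least $2/3$ an $\alpha$-suboptimal controller with at most $O^{L^\star+C}$ states.*

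*(b) Suppose a learner with running time $t(n)\ge n$ succeeds on reactive POMDPs and returns controllers with at most $O^{(1-\delta)L^\star}$ states. Then Gap-3SAT has a randomized algorithm with running time $\mathrm{poly}(t(\mathrm{poly}(m)))$. It suffices that the learner succeed on instances with $H\le O$ and $\log n=O(\log H)$.*

On the instances in (b), the bound is $n^{\Omega(\log n)}$ states. Under Assumption 2.1, saving any constant fraction of the $L^\star\log O$ bits of memory raises the training time from quasipolynomial to $2^{n^{\Omega(1)}}$.

**Theorem 3.2** (Arbitrary circuits). *Suppose Assumptions 2.1 and 2.2 hold. For every $C$ there is $c>0$ such that no learner with running time $2^{\log^Cn}$ succeeds on all reactive POMDPs while returning circuit policies of size at most $n^{\log^cn}$.*

If the promised optimal policy is a small circuit, we can nearly match the exponent of BaSeCAMP.

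**Theorem 3.3.** *Suppose Assumptions 2.1 and 2.3 hold. There is a constant $C_1$ such that the following holds for all $C$ and all $\delta\in(0,1)$. No learner with running time $2^{\log^Cn}$ that returns circuit policies of size at most $n^{\log^{1-\delta}n}$ succeeds on all lossy POMDPs in which a circuit policy of size $n^{C_1}$ has value $1$.*

We do not know whether $c$ can approach $1$ in Theorem 3.2. Our instances have polynomially many actions, and we leave the case of boundedly many actions open.

## 4 Description of the reduction

### 4.1 Monitored protocols

All of our POMDPs repeat a short protocol in which the agent plays the prover.

**Definition 4.1.** A *monitored protocol* of length $k$ has a question set $\mathcal Q$ and an answer set $\mathcal A$.

- The questions $q_1,\dots,q_k$ form a Markov chain, possibly time-dependent, that ignores the answers.
- The prover gives the answer $a_i$ after seeing $q_1,\dots,q_i$. It is *memoryless* if $a_i$ depends only on $(i,q_i)$.
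- There are $J$ *monitors*. Each is a deterministic, time-dependent automaton with at most $W$ states that reads $(q_1,a_1),\dots,(q_k,a_k)$ and then accepts or rejects.

The prover *passes* if every monitor accepts.

### 4.2 The re-keying protocol

The protocol behind Theorem 3.2 works over a finite field $\mathbb F$. A *tensor* is a $d$-dimensional array over $\mathbb F$. A *$j$-fiber* is a vector obtained by fixing all indices except the $j$th. We write $M\times_jP$ for the result of applying the matrix $M$ to every $j$-fiber of $P$. Such operations on different axes commute.

Index the variables of the formula by distinct elements of $[D]^d$. Each *key* $r$ specifies a $b\times D$ matrix $G_r$, where $b\ll D$. The parameters and the matrices are given in Section 8. The verifier maintains matrices $M_1,\dots,M_d$ and a tensor $Y$, called the *label*.

> **Protocol 1 (ReKey).**
>
> 1. Draw independent uniform keys $r_1,\dots,r_d$ and set $M_j=G_{r_j}$. The prover sends a $b\times\dots\times b$ tensor $Y$.
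> 2. Repeat the following *sweep* $T$ times.
>    1. Draw a uniform clause $\chi$. Let $i^1,i^2,i^3\in[D]^d$ be its variables.
>    2. (*Query moves.*) For $j=1,\dots,d$, run Move$(j)$ with three extra rows, the unit vectors at positions $i^1_j,i^2_j,i^3_j$.
>    3. Check that the entries $Y[b+u,\dots,b+u]$, for $u=1,2,3$, are bits that satisfy $\chi$.
>    4. For $j=1,\dots,d$, run Move$(j)$ with no extra rows.
>
> **Move$(j)$.**
>
> 1. The prover sends a tensor $P$ shaped like $Y$, except that axis $j$ has length $D$.
> 2. Check that $M_j\times_jP=Y$.
> 3. Replace $r_j$ by a fresh uniform key. Let $M_j$ be $G_{r_j}$ followed by the extra rows. Set $Y=M_j\times_jP$.

A failed check is recorded, and the protocol continues.

The honest prover stores a satisfying assignment as a $D\times\dots\times D$ tensor $X$. In Move$(j)$ it sends $X$ with $M_l$ applied along every axis $l\ne j$. The label is then always $X$ with every $M_l$ applied, so all checks pass. Each message is determined by the position in the protocol, the current keys and the current clause.

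## 5 Proof outline

The POMDP runs one randomly chosen monitor inside its latent state. A reveal exposes that choice and may let the agent cheat. But if the protocol is shorter than $L^\star$, many repetitions contain no reveal. A policy of noticeable value must therefore contain a prover that almost always passes. It remains to design protocols in which no small prover does so on a no-instance.

For Theorem 3.2, the main step is the following.

**Lemma 5.1** (Informal version of Lemma 9.1). *On a no-instance, a prover that almost always passes ReKey must use quasipolynomially many different messages.*

Suppose instead that the messages come from a short list. The matrices $G_r$ are chosen so that a fresh key loses almost no information about such a message. Consequently, the entropy of the label given the current keys cannot drop by more than a constant in any move.

For the same reason, the label can be decoded to an assignment. That assignment violates a $\theta$ fraction of the clauses. When such a clause is drawn, the prover must send a tensor that the old key decodes incorrectly. A tensor of this kind carries a constant fraction of the information in the old key. Once that key is discarded, the information becomes entropy of the label. So the entropy grows in every sweep, and it eventually exceeds what the list allows.

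Finally, we require each message to be embedded in a preimage of one fixed hash value. The honest prover stores the polynomially many preimages that it needs. Under Assumption 2.2, a small circuit cannot produce the many preimages that a cheating prover needs.

### 5.1 Organization of the proof

Section 6 converts protocols to POMDPs. Section 7 proves Theorem 3.1. Section 8 sets the parameters and constructs the matrices $G_r$. Section 9 analyzes ReKey, and Section 10 proves Theorems 3.2 and 3.3.

## 6 From protocols to POMDPs

The idea of hiding a random check behind a lossy sensor and repeating it comes from the planning lower bound of [GMR22a], which builds on [PT87].

**Lemma 6.1.** *Given a monitored protocol and $H\ge k+2$, one can construct in time $\mathrm{poly}(n)$ a lossy POMDP with horizon $H$, action set $\mathcal A$, $S=2|\mathcal Q|JW$ states and $O=S+|\mathcal Q|+2$ observations, with the following properties.*

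1. *If a memoryless prover always passes, the POMDP is reactive. If a prover of circuit size $\zeta$ always passes, a circuit policy of size $\zeta+\mathrm{poly}(n)$ has value $1$.*
2. *Suppose every prover with $Z$ states fails with probability at least $\rho$. Then every controller with $Z$ states has value at most*
$$\exp\Big(-\Big\lfloor\frac{H-2}{k}\Big\rfloor\cdot\frac{\rho\,(1-\gamma)^k}{J}\Big).\tag{1}$$
*The same bound holds for circuit policies of size $\zeta$ if every prover of size $\zeta+\mathrm{poly}(n)$ fails with probability at least $\rho$.*

*Proof.* A state consists of the current question, the index of one monitor, that monitor's state, and a flag that is initially *alive*.

Starting at step 2, run $\lfloor(H-2)/k\rfloor$ consecutive rounds of $k$ steps, and then idle. Each round draws a fresh question sequence and an independent uniform monitor. The agent's actions are the answers. If the monitor rejects, the flag becomes *dead* permanently.

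For $h<H$, the symbol $g_h(s)$ is the current question. The symbol $g_H(s)$ is the flag. The only reward is $1$ at step $H$ if the observation shows that the flag is alive.

Before step $H$, every observation determines the current question. Running the given prover in each round proves item 1.

For item 2, fix a deterministic policy and a round. Condition on everything before that round, and suppose the flag is alive. With probability $(1-\gamma)^k$ the round has no reveal, and this event is independent of its questions and its monitor. On this event the policy sees only the questions, so it acts as a prover with the earlier history hardwired. A controller gives a prover with the same number of states. A circuit policy gives a prover with at most $\mathrm{poly}(n)$ extra gates.

The resulting transcript is independent of the chosen monitor, which therefore rejects with probability at least $\rho/J$. Multiplying the survival probabilities over the rounds gives (1). ∎

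**Lemma 6.2.** *Fix a size bound for policies. Suppose a reduction maps yes-instances to POMDPs on which a given learner succeeds, within that size bound and in time $t(n)$. Suppose that, with probability $1-o(1)$, it maps no-instances to POMDPs in which every policy within the bound has value at most $e^{-m}$. Then Gap-3SAT can be decided with bounded error in the time of the reduction plus $\mathrm{poly}(n,t(n))$.*

*Proof.* Simulate the learner for $t(n)$ steps. Reject unless it returns a policy within the size bound. Otherwise run that policy for $1000$ episodes, and accept if any episode earns a reward. A yes-instance is accepted with probability greater than $0.6$, and a no-instance with probability $o(1)$. ∎

The same argument applies to exploration. On a no-instance, a learner that deploys only policies within the size bound sees any reward with probability at most $t(n)e^{-m}+o(1)$. In the settings of our theorems, such a learner cannot even be guaranteed to find one rewarding episode.

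## 7 The memory threshold

*Proof of Theorem 3.1(b).* We amplify the gap by grouping clauses at random, as in [Zuc96]. Fix an integer $u\ge7/\delta$, and put
$$Q=H=m^u,\qquad B=\lceil\theta^{-1}\ln Q\rceil,\qquad k=\lfloor(1-3/u)L^\star\rfloor.$$
Draw $Q$ *bundles*, each consisting of $B$ independent uniform clauses.

On a no-instance, a fixed assignment satisfies a whole bundle with probability at most $1/Q$. It satisfies $m$ or more bundles with probability at most $\binom QmQ^{-m}\le1/m!$. Hence, with probability at least $1-2^m/m!$, every assignment satisfies fewer than $m$ bundles. Assume this holds.

*The protocol.* The first $k-1$ questions are independent uniform bundles. An answer lies in $[3]^B$ and selects one literal from each clause of the bundle. The last question is a uniform variable $v$, and the last answer is read as a truth value for $v$.

There is one monitor for each $(i,j)\in[k-1]\times[B]$. It stores the literal selected from clause $j$ of question $i$. It rejects if that literal is on the variable $v$ and the last answer falsifies it. Thus $J\le kB$ and $W\le2m+2$.

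A satisfying assignment gives a memoryless prover that always passes: it selects true literals and reports the assigned value of $v$.

*Soundness.* On a no-instance, consider a prover with $Z\le\frac12(Q/m)^{k-1}$ states. Its state $z$ before the last question defines an assignment $\sigma_z$, namely its answers to the $m$ possible last questions. The probability that some $\sigma_z$ satisfies all $k-1$ bundles asked is at most $Z(m/Q)^{k-1}\le1/2$.

Otherwise, the assignment defined by the actual state violates a clause that was asked. It therefore falsifies the literal selected from that clause, and $v$ is that literal's variable with probability $1/m$. So we may take $\rho=1/(2m)$.

We have $(1-\gamma)^k\ge m^3/H$ and $k,B=O(\log m)$. Hence (1) is at most $e^{-m}$.

*Sizes.* We have $H\le O\le m^{u+2}$ and $\log n=O(\log H)$. Moreover,
$$\log\Big(\tfrac12(Q/m)^{k-1}\Big)\ge(1-o(1))\,\frac{u-1}{u+2}\Big(1-\frac3u\Big)L^\star\log O\ge(1-\delta)L^\star\log O.$$
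Lemmas 6.1 and 6.2 complete the proof. ∎

*Proof of Theorem 3.1(a).* By [GMR22b, Theorem 3.1], BaSeCAMP finds a deterministic $\alpha/16$-suboptimal policy $\pi$ in time $n^{O(\log n)}$, with probability at least $0.99$. We compress $\pi$.

Let $p_{h,s}$ be the probability under $\pi$ that step $h$ reveals $s$. When $p_{h,s}>0$, independently draw a history $\tau_{h,s}$ through step $h$ from the law under $\pi$ conditioned on that reveal.

Define a policy $\pi^\tau$ that applies $\pi$ to a simulated history. It extends the simulated history by each new action and observation. When step $h$ reveals $s$, it replaces the entire simulated history by $\tau_{h,s}$.

Averaged over $\tau$, the pair (simulated history, latent state) has at every step the same law as the pair (history, latent state) under $\pi$. This follows by induction. A step of the dynamics preserves equality of the laws. On a reveal of $s$ the latent state is $s$, and the replacement is an independent sample from the correct conditional law. So the expected value of $\pi^\tau$ equals the value of $\pi$.

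The simulated history is determined by $h$ and the observations from the last reveal onward, or from the start if there has been no reveal. Put
$$L=\Big\lceil\frac{\log(16H/\alpha)}{\log(1/(1-\gamma))}\Big\rceil.$$
Store these observations while there are at most $L$ of them, and otherwise enter an absorbing state. This controller has at most $O^{L+1}$ states. It loses at most $H(1-\gamma)^L\le\alpha/16$ in value.

To sample $\tau_{h,s}$, run $U=\lceil16HS/\alpha\rceil$ fresh episodes of $\pi$. Take the first one with the required reveal, or an arbitrary history if there is none. The waiting time for the first such episode is independent of its contents. The additional expected loss is therefore at most
$$\sum_{h,s}p_{h,s}(1-p_{h,s})^U\le HS/U\le\alpha/16.$$

The expected suboptimality is at most $3\alpha/16$. By Markov's inequality, the controller is $\alpha/2$-suboptimal with probability at least $5/8$. Build ten independent controllers, estimate each value to within $\alpha/4$, and return the best. ∎

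## 8 Parameters and lossless condensers

Fix an integer $d\ge2$. The parameters of ReKey are:

- $D=\lceil m^{1/d}\rceil$ and $\lambda=D^4$;
- $\mathbb F$, the field with $2^\lambda$ elements, with keys drawn from its quadratic extension $\mathbb K$;
- $\ell=\lceil\lambda^{1/(100d)}\rceil$, $b=2\ell$ and $T=\lceil8\ell/\theta\rceil$;
- $N=D(b+3)^{d-1}$, $\kappa=5N\lambda$ and $\xi=1/(N\lambda)$.

For large $m$, every tensor sent in ReKey, and every label, has at most $N$ entries. Also
$$\lambda^{5/4}\le\kappa=O(\lambda^{1.26}),\qquad ND\ell\,2^{-\lambda}\le2^{-\lambda/2}\le\xi.\tag{2}$$
The shape of each message is fixed by its position in the protocol. We identify a tensor with the string of its entries, padded with zeros to $N\lambda$ bits.

The matrices $G_r$ come from the following expander.

**Theorem 8.1** ([GUV09, Theorem 3.3]). *Let $E$ be an irreducible polynomial of degree $D$ over a finite field $\mathbb K$, and let $h,\ell$ be positive integers. For a polynomial $f$ of degree less than $D$ and $r\in\mathbb K$, put*
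$$\Gamma(f,r)=(r,f_0(r),\dots,f_{\ell-1}(r)),\qquad f_i=f^{h^i}\bmod E.$$
*Every set $U$ of at most $h^\ell$ such polynomials satisfies*
$$|\Gamma(U\times\mathbb K)|\ge\big(|\mathbb K|-(D-1)(h-1)\ell\big)\,|U|.$$

Take $h=|\mathbb F|$, and restrict to polynomials with coefficients in $\mathbb F$. The maps $f\mapsto f_i(r)$ are then $\mathbb F$-linear. This way of making the expander linear is due to Cheraghchi [Che09]. Identifying $\mathbb K^\ell$ with $\mathbb F^b$ gives matrices $G_r\in\mathbb F^{b\times D}$ such that
$$\mathbb E_r\,|G_r(U)|\ge(1-D\ell\,2^{-\lambda})\,|U|\qquad\text{for all }U\subseteq\mathbb F^D\text{ with }|U|\le2^{\ell\lambda}.\tag{3}$$

**Lemma 8.2.** *Let $P$ be a random tensor of fixed shape, with at most $N$ entries and with axis $j$ of length $D$. Let $\mathcal L$ be a set of at most $2^{\ell\lambda}/N$ tensors. There is a map $\mathrm{Dec}:\mathbb K\times\mathbb F^b\to\mathbb F^D$ such that the event*
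$$\mathrm{Bad}(P,r)=\{P\in\mathcal L,\text{ and some $j$-fiber $x$ of $P$ has }\mathrm{Dec}(r,G_rx)\ne x\}$$
*has probability at most $2^{-\lambda/2}$ when $r$ is uniform and independent of $P$.*

*Proof.* We may assume that $P\in\mathcal L$ with positive probability. Let $\mu$ be the law of a uniformly chosen $j$-fiber of $P$, conditioned on $P\in\mathcal L$. Its support has at most $N|\mathcal L|\le2^{\ell\lambda}$ elements.

Let $\mathrm{Dec}(r,y)$ maximize $\mu(x)$ subject to $G_rx=y$, and put $U_t=\{x:\mu(x)>t\}$. By (3), the probability of correctly decoding $x\sim\mu$ is
$$\mathbb E_r\sum_y\max_{x:\,G_rx=y}\mu(x)=\int_0^1\mathbb E_r|G_r(U_t)|\,dt\ge(1-D\ell\,2^{-\lambda})\int_0^1|U_t|\,dt=1-D\ell\,2^{-\lambda}.$$
Take a union bound over the at most $N$ fibers and apply (2). ∎

## 9 Analysis of ReKey (Protocol 1)

The next lemma uses no computational assumption.

**Lemma 9.1** (Formal version of Lemma 5.1). *Fix a no-instance, an arbitrary prover, and a set $\mathcal L$ of at most $2^{\ell\lambda}/N$ tensors. Let $\mathcal G$ be the event that all checks of ReKey pass and every tensor sent in a move lies in $\mathcal L$. Then $\Pr[\mathcal G]\le1-\xi$.*

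*Proof.* Suppose that $\Pr[\mathcal G]>1-\xi$. For each move, apply Lemma 8.2 to the law of the tensor sent in that move. This fixes a decoder and an event $\mathrm{Bad}$ for the move.

We use Fano's inequality in the following form. If a tensor $U$ of fixed shape with at most $N$ entries can be guessed from $V$ with error probability at most $2\xi$, then
$$\mathsf H(U\mid V)\le1+2\xi N\lambda=3.$$

**Step 1: the effect of one move.** Let $K$ consist of the current keys and, during a sweep, the current clause. Define the potential
$$\Phi=\mathsf H(Y\mid K).$$
Drawing a new clause leaves $\Phi$ unchanged. Discarding the clause cannot decrease it.

Consider a move with message $P$, old key $r$ and new key $r'$. Write $K=(r,K^-)$ and $K'=(r',K^-)$. Let $Y$ and $Y'$ be the old and new labels.

On $\mathcal G$ we have $Y=M_j\times_jP$, where the old matrix $M_j$ is determined by $K$. Therefore
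$$\mathsf H(Y\mid K)\le\mathsf H(P\mid K)+3.$$

The components of $K$ are independent draws by the verifier. So $\mathsf I(P;r\mid K^-)=\mathsf I(P,K^-;r)\ge\mathsf I(P;r)$. Since $r'$ is independent of $(P,K^-)$, we get
$$\mathsf H(P\mid K)\le\mathsf H(P\mid K^-)-\mathsf I(P;r)=\mathsf H(P\mid K')-\mathsf I(P;r).$$

The new label contains $G_{r'}x$ for every $j$-fiber $x$ of $P$. Thus $P$ can be recovered from $(Y',r')$ unless $P\notin\mathcal L$ or $\mathrm{Bad}(P,r')$ occurs. These events have total probability at most $2\xi$, so
$$\mathsf H(P\mid K')\le\mathsf H(Y'\mid K')+3.$$

Combining the three inequalities gives
$$\Phi_{\rm after}\ge\Phi_{\rm before}+\mathsf I(P;r)-6.\tag{4}$$

**Step 2: some sweep has few decoding errors.** Initially $\Phi\ge0$. After the last move, $Y$ is determined by the last message $P$ and the keys. At that point
$$\Phi\le\mathsf H(P)\le1+\log|\mathcal L|+\xi N\lambda\le\ell\lambda+2.$$
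Sum (4) over all $2dT$ moves. It follows that some sweep satisfies
$$\sum_{\text{moves of the sweep}}\mathsf I(P;r)\le\frac{\ell\lambda+2}{T}+12d\le\frac{\theta\lambda}{8}+12d+2.\tag{5}$$

Fix this sweep. For one of its moves, let $\beta$ be the probability of $\mathrm{Bad}(P,r)$, where $r$ is the *old* key. Under the product of the marginal laws of $P$ and $r$, this event has probability at most $2^{-\lambda/2}$. Data processing for relative entropy gives
$$\mathsf I(P;r)\ge\beta\lambda/2-1.$$
By (5), the probability that $\mathrm{Bad}(P,r)$ occurs in any query move of the sweep is at most $\theta/4+o(1)$.

**Step 3: extracting an assignment.** Let $Y^0$ and $r_1,\dots,r_d$ be the label and keys at the start of the sweep. Let $Y^j$ be the label after its $j$th query move, and let $\mathrm{Dec}_j$ be the decoder of that move.

Put $\sigma^0=Y^0$. Obtain $\sigma^j$ from $\sigma^{j-1}$ by applying $\mathrm{Dec}_j(r_j,\cdot)$ to every $j$-fiber. Then $\sigma^d$ is a $D\times\dots\times D$ tensor determined before the sweep's clause $\chi$ is drawn.

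Suppose that $\mathcal G$ holds and that $\mathrm{Bad}(P,r)$ occurs in no query move of the sweep. We claim that, for $u\in[3]$, $0\le j\le d$ and $w\in[b]^{d-j}$,
$$Y^j[\underbrace{b+u,\dots,b+u}_{j},w]=\sigma^j[i^u_1,\dots,i^u_j,w].\tag{6}$$

This is clear for $j=0$. For the induction step, let $P$ be the message in the $j$th query move, and consider its $j$-fiber $x=P[b+u,\dots,b+u,\,\cdot\,,w]$. The old matrix in this move is $G_{r_j}$. The check and the induction hypothesis give
$$G_{r_j}x=\sigma^{j-1}[i^u_1,\dots,i^u_{j-1},\,\cdot\,,w].$$
Since $x$ is decoded correctly, $x=\sigma^j[i^u_1,\dots,i^u_{j-1},\,\cdot\,,w]$. Row $b+u$ of the new matrix selects coordinate $i^u_j$ of $x$, which proves (6).

By (6) with $j=d$ and the clause check, $\sigma^d$ satisfies $\chi$ with probability at least $1-\xi-\theta/4-o(1)$. On the other hand, $\sigma^d$ is independent of $\chi$. Replacing its non-Boolean entries by $0$ gives an assignment to a no-instance, so this probability is at most $1-\theta$. This is a contradiction for large $m$. ∎

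## 10 The circuit lower bounds

*Proof of Theorem 3.2.* We may assume $C\ge2$. Choose $d>4C/\epsilon$, with $\epsilon$ from Assumption 2.1, and use the parameters of Section 8.

*Stamps.* Some $v\in\{0,1\}^\kappa$ has at least $2^\kappa$ preimages under $F=F_\kappa$. We have
$$\sum_{i<\kappa/5}\binom{2\kappa}{i}\le2^{0.94\kappa}<2^\kappa.$$
By the Sauer–Shelah lemma, there is therefore a set $I$ of $\kappa/5=N\lambda$ coordinates on which $F^{-1}(v)$ takes every possible pattern. The reduction finds $v$, $I$ and the irreducible polynomial $E$ by exhaustive search, in time $2^{O(\kappa)}$.

A *stamp* for a tensor $P$ is a string $w\in F^{-1}(v)$ with $w|_I=P$. Every tensor has a stamp. Modify ReKey so that, immediately after the tensor in each move, the prover sends a stamp for it and the values of all gates of $F$ on that stamp.

*A monitored implementation.* Each answer is one element of $\mathbb F$, that is, $\lambda$ bits. Each question displays the current keys and the current clause, with an arbitrary fixed clause before the first sweep. The questions form a Markov chain. By (2), the length is
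$$k=O\big(T(N+\kappa^{3/2}/\lambda)\big)=O(\lambda^{0.9}).$$

The monitors do not store the label. Each entry of the label is a linear form in the preceding tensor. So each entry of a move's check, and each clause check, is a condition on at most three linear forms in the answers. Their coefficients are determined by a single question, which may be displayed after some of those answers.

We use one monitor for each such condition and each possible value $q$ of that question. The monitor accumulates the linear forms with the coefficients given by $q$. It rejects only if the question turns out to equal $q$ and the condition fails.

The validity of a stamp is a conjunction of conditions on at most three bits of the transcript, and each of these gets its own monitor. Altogether $|\mathcal Q|,J,W\le2^{O(\lambda)}$.

*Completeness.* The honest prover of Section 4.2 attaches the lexicographically first stamp to each tensor. It is memoryless and always passes.

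*Soundness.* Put $\zeta=2^{\ell\lambda/(4C_0)}$, $\Lambda=2^{\ell\lambda/2}$ and $\rho=\xi/2$. Fix a no-instance and a prover of circuit size at most $\zeta$.

We claim that there is a set $\mathcal W\subseteq F^{-1}(v)$ with $|\mathcal W|<\Lambda$ such that a run contains a stamp in $F^{-1}(v)\setminus\mathcal W$ with probability at most $\rho$.

Suppose not. Run the prover repeatedly and collect the preimages of $v$ that it sends. Until there are at least $\Lambda$ of them, each run adds a new one with probability greater than $\rho$. By Markov's inequality, $O(\Lambda/\rho)$ runs suffice with probability at least $1/2$.

This program has length at most $\zeta^2$, and $\Lambda=(\zeta^2)^{C_0}$. Its running time is $2^{O(\ell\lambda)}\le2^{\kappa^{0.9}}$, because $\ell\lambda=O(\lambda^{1.01})$ and $\kappa^{0.9}\ge\lambda^{9/8}$. This contradicts Assumption 2.2 and proves the claim.

Now apply Lemma 9.1 with $\mathcal L=\{w|_I:w\in\mathcal W\}$, which has at most $2^{\ell\lambda}/N$ elements. The prover passes with probability at most $1-\xi+\rho=1-\rho$.

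*Conclusion.* Since $(1-\gamma)^k\ge2^{-\lambda}$, we can choose $H=2^{O(\lambda)}$ so that (1) is at most $e^{-m}$. Then $n=2^{\Theta(\lambda)}$. As $\ell\to\infty$, the $\mathrm{poly}(n)$ overhead in Lemma 6.1 is less than $\zeta/2$. Hence, on a no-instance, every circuit policy of size at most $\zeta/2$ has value at most $e^{-m}$. For $c=1/(200d)$ we have $n^{\log^cn}\le\zeta/2$.

By Lemma 6.2, a learner as in the theorem would decide Gap-3SAT in time $2^{O(\lambda^C)}=2^{O(m^{4C/d})}$. This contradicts Assumption 2.1. ∎

For Theorem 3.3 the honest prover may remember a key, so we can use Kilian's method [Kil92] in place of ReKey.

*Proof of Theorem 3.3.* We may assume $C\ge2$. Choose $d>C/\epsilon$, and now put $\lambda=\lceil m^{1/d}\rceil$ and $\kappa=\lceil\lambda^{2-\delta/2}\rceil$. Questions and answers have $\lambda$ bits. The protocol has four stages.

1. The verifier sends a uniform hash key $e$.
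2. The prover sends the root of a binary hash tree under $f_e$. The leaves are the values of the variables, padded to $\kappa$ bits.
3. The verifier sends a uniform clause.
4. The prover sends the three leaves of that clause, their authentication paths, and all gate values in the hash evaluations along those paths.

The verifier checks the gates, the paths and the clause. Once the clause is fixed, this is a conjunction of conditions on $O(1)$ bits of the transcript. Use one monitor for each clause and each of its conditions, rejecting only when that clause was asked. Then $J=\mathrm{poly}(m)$ and $W=O(1)$.

The transcript has $\kappa^{1+o(1)}\log m=o(\lambda^2)$ bits, so $k=o(\lambda)$. On a yes-instance, a prover of size $\mathrm{poly}(m)$ always passes.

On a no-instance, suppose a deterministic prover of size $\zeta$ fails with probability less than $\rho=1/(2m)$. Then for more than half of the keys it passes on every clause. Its root does not depend on the clause. Since the formula is unsatisfiable, two of these runs open the same variable to different values. Two valid paths that start from different values of one leaf and end at the same root contain a collision.

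Running the prover on all clauses thus gives a collision-finding circuit of size $\zeta\cdot\mathrm{poly}(m)$. Assumption 2.3 implies $\zeta\ge2^{\kappa^{1-o(1)}}$.

Take $H=2^{2\lambda}$. Then $n=2^{\Theta(\lambda)}$, and (1) is at most $e^{-m}$. Moreover,
$$n^{\log^{1-\delta}n}+\mathrm{poly}(n)=2^{O(\lambda^{2-\delta})}<2^{\kappa^{1-o(1)}}.$$
By Lemmas 6.1 and 6.2, the learner would decide Gap-3SAT in time $2^{O(m^{C/d})}$. This contradicts Assumption 2.1. ∎

## 11 Additional related work

**Finding small policies.** Optimizing over memoryless policies or small controllers is hard in general POMDPs [Lit94, LGM01, VLB12]. Those results concern policies of a prescribed small size. We know of no earlier bound that allows the output superpolynomially many states, or an arbitrary circuit representation, in a class where near-optimal policies can be learned. The closest analogue in supervised learning is the hardness of approximating the smallest consistent automaton [PW93].

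**Existence of small policies.** Under complexity assumptions, general POMDPs can lack succinct optimal or near-optimal policies [PT87, GMR22a]. Kutay, Eryilmaz and Shroff [KES26] bound the loss caused by a memory budget. Ghugare et al. [GBZE26] give tasks on which policies with more computation perform better. In these results small policies are inadequate, whereas on our instances they are exactly optimal.

**Quasipolynomial planning.** Dobson, Jog and Shiu [DJS26] extend quasipolynomial-time planning to a broader class of sensors. Their planner also keeps a summary with quasipolynomially many values. Our lower bounds hold when the model is known, so they limit that output as well.

**Protocols.** The axis-by-axis structure of ReKey is inspired by the sum-check protocol [LFKN92] and by memory checking [BEGKN94]. List-recoverable codes were combined with multi-collision resistance in [BKP18, KNY18] to obtain commitments with local opening. The honest provers in those works keep state. Here the potential argument of Lemma 9.1 lets the honest prover be memoryless.
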